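# On Properly Learning Monotone DNF Formulae under Arbitrary Product Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone DNF formulae with $d$ terms can be learned in quasi-polynomial time from positive examples alone, under every unknown product distribution, by an algorithm whose output is a monotone DNF formula with at most $d$ terms.

## 1. INTRODUCTION

In the model of Valiant (1984) a learner receives random examples of an unknown formula and must approximate it. For the class of monotone $d$-term DNF formulae we call a learner *proper* if its output is again monotone and has at most $d$ terms. Without assumptions on the distribution, proper learning is NP-hard already for $d=2$ (Pitt and Valiant, 1988).

Kucera, Marchetti-Spaccamela, and Protasi (1994) overcame this obstacle for *bounded* product distributions, in which each of the $n$ variables takes each value with probability at least a constant $c>0$. Their algorithm is proper, uses only positive examples, and reaches error $\varepsilon$ in time $O(n^{d+1}/\varepsilon)$ for fixed $d$. Under the uniform distribution, Sakai and Maruoka (2000) handled $O(\log n)$ terms in polynomial time. Liśkiewicz *et al.* (2017) treated nonmonotone formulae with a fixed number of terms.

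The algorithms known for larger $d$ are not proper in this sense. For the uniform distribution, time $n^{O(\log(d/\varepsilon))}$ was obtained by Verbeurgt (1990) from labelled examples and by De *et al.* (2015) from positive examples. For bounded product distributions and labelled examples, Servedio (2004) and Feldman (2012) learn $2^{O(\sqrt{\log n})}$ monotone terms in polynomial time, with hypotheses built from Fourier coefficients. Unbounded product distributions can be handled by polynomial regression (Blais *et al.*, 2010), which uses labelled examples, has additive error, and returns the sign of a polynomial. If a DNF hypothesis is required under such distributions, the best bound known to us for polynomially many terms is the distribution-free bound $2^{\tilde O(\sqrt n)}$ (Hellerstein *et al.*, 2012).

In this paper we remove both the boundedness assumption and the exponential dependence on $d$ from the theorem of Kucera *et al.*, while keeping the hypothesis proper. We prove three results.

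* Under **every** unknown product distribution, monotone $d$-term DNF formulae are properly learnable from positive examples in time $\exp((\log(nd/\varepsilon))^{O(1)})$ (Theorem 4.8). The error is measured relative to the probability of the target, however small that is.
* Under bounded product distributions the time is $n^{O(\log(d/\varepsilon))}$ (Theorem 3.6).
* Under bounded product distributions, with labelled examples and additive error, the time is $n^{O(1)}(d/\varepsilon)^{O(\log(d/\varepsilon))}$ (Corollary 3.7). Thus $2^{O(\sqrt{\log n})}$ terms are properly learnable in polynomial time for fixed $\varepsilon$.

We know of no earlier quasi-polynomial proper learner from random examples, even for the uniform distribution with labels.

Kucera *et al.* measure false positives relative to the probability that the target is *false*. Under that criterion Theorem 3.6 gives time $2^{O(d)}n^{O(\log(d/\varepsilon))}$, and a factor exponential in $d$ is unavoidable (Fact 2.2). Their algorithm keeps some advantages: it has no false positives, and for fixed $d$ it uses fewer examples and depends better on $\varepsilon$.

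There are reasons not to expect much more. Statistical query algorithms cannot learn monotone DNF in polynomial time, even improperly and under the uniform distribution (Foroughmand-Araabi and Goliaei, 2026). Moreover, Theorem 4.8 for nonmonotone formulae, applied with $\varepsilon<2^{-n-1}$, would minimize a DNF given by its truth table in randomized quasi-polynomial time. That problem is NP-hard (see Allender *et al.*, 2008, and Feldman, 2009).

## 2. DEFINITIONS

Throughout, $n\ge2$ bounds the number of variables and $0<\varepsilon\le1/2$. The distribution $P$ is a product distribution, unknown to the learner, with $q_i=P(x_i=0)$. A monotone term is a possibly empty set of variables. We identify terms and formulae with the events that they are satisfied.

The target $f$ is monotone and has at most $d$ terms, none containing another. We assume $P(f)>0$. Positive examples are drawn from $P^+=P(\cdot\mid f)$. We use the following notation:

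* $\mathcal T(x)$ is the set of terms of $f$ satisfied by $x$;
* $x^Z$ is $x$ with the variables in $Z$ set to $0$;
* $P_U$ is the product distribution obtained from $P$ by fixing the variables in $U$ to $1$.

**DEFINITION 2.1.** A formula $g$ is an $(\varepsilon,\zeta)$-*approximation* of $f$ if
$$P(f\setminus g)\le\varepsilon P(f)\qquad\text{and}\qquad P(g\setminus f)\le\zeta P(f).$$

This is the relative error used by De *et al.* (2015). Kucera *et al.* (1994) bound $P(g\mid f=0)$ in place of the second quantity. If all $q_i\ge c$ and $f$ is not constant, then $P(f=0)\ge c^d$, so $\zeta=\varepsilon c^d$ gives $P(g\mid f=0)\le\varepsilon$. The next fact shows that their criterion cannot be kept for large $d$.

**FACT 2.2.** *Let $d\ge5$, $n=d^2$, $\varepsilon=1/50$, and let $P$ be uniform. An algorithm that, with probability $1-\varepsilon$, finds a function $g$ with $P^+(g=0)\le\varepsilon$ and $P(g\mid f=0)\le\varepsilon$ needs more than $\varepsilon2^d$ positive examples.*

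*Proof.* Split the variables into $d$ blocks of size $d$. For a set $S$ with one variable in each block, let $f_S$ be the disjunction of these variables. Its positive examples are within variation distance $2^{-d}$ of uniform. So an algorithm using at most $\varepsilon2^d$ examples, when run on uniform points, succeeds for each $f_S$ with probability at least $1-2\varepsilon$.

Let $\psi(x)$ be the probability that the output of this run rejects $x$. Let $\rho$ be the average over $S$ of $2^d(1-f_S)$. Then $E\psi\le3\varepsilon+2^{-d}$, $E\rho\psi\ge1-3\varepsilon$, and $E\rho^2=(1+1/d)^d<3$. The Cauchy–Schwarz inequality gives $(1-3\varepsilon)^2\le3(3\varepsilon+2^{-d})$, which is false. ∎

**DEFINITION 2.3.** Following Kucera *et al.*, a term $T$ of $f$ is $\alpha$-*strong* if $P^+(T)\ge\alpha$, and $\alpha$-*weak* otherwise. A set $U$ of variables is an $\eta$-*implicant* if $P_U(f=0)\le\eta$.

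**FACT 2.4.**

(i) *For every event $A$, we have $P(x^Z\in A)\prod_{i\in Z}q_i\le P(A)$.*

(ii) *$P^+(x_i=0\text{ for all }i\in Z)\le\prod_{i\in Z}q_i$.*

(iii) *If $U$ is an $\eta$-implicant and $\eta\le1/2$, then $P(U)\le2P(f)$ and $P(U\setminus f)\le2\eta P(f)$.*

*Proof.* The left side of (i) is the probability that $x\in A$ and $x$ vanishes on $Z$. For (ii), apply this identity to $A=f$ and use $f(x^Z)\le f(x)$. Part (iii) follows from $P(f)\ge(1-\eta)P(U)$. ∎

Besides the Chernoff–Hoeffding bounds and uniform convergence for classes of bounded VC dimension (see Blumer *et al.*, 1989), we use three published results. Here $\mathrm{Inf}_i(g)$ is the probability that flipping $x_i$ changes $g(x)$.

**LEMMA 2.5.**

(i) (Efron and Stein, 1981) *For a boolean function $g$ under a product distribution, $P(g)(1-P(g))\le\sum_iq_i(1-q_i)\mathrm{Inf}_i(g)$.*

(ii) (Talagrand, 1995) *Let $A,B$ be events in a product space. Suppose that for each $a\in A$ there is a nonnegative vector $v$ of Euclidean norm $1$ with $\sum_{i:a_i\ne b_i}v_i\ge s$ for all $b\in B$. Then $P(A)P(B)\le e^{-s^2/4}$.*

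(iii) (Braverman, 2010, in the dual form of Bazzi, 2009) *Let $F$ be computed by an AND/OR circuit of depth $4$ and size $s$, and let $0<\xi\le1/2$. There is a real polynomial $p$ of degree $(\log(s/\xi))^{O(1)}$ with $p\ge F$ on all boolean inputs and $E(p-F)\le\xi$ under the uniform distribution.*

Every procedure below draws fresh examples. "With high probability" means with probability $1-O(\varepsilon)$. Each theorem combines a constant number of such statements, and dividing $\varepsilon$ by a constant at the outset yields the accuracy and confidence claimed.

## 3. LEARNING $d$-TERM MONOTONE DNF FORMULAE UNDER BOUNDED PRODUCT DISTRIBUTIONS

We first reduce proper learning to the construction of two objects. The reduction holds for all product distributions and is used again in Section 4.

**DEFINITION 3.1.** A family $\mathcal L$ of sets of variables is an $(\alpha,\eta)$-*list* if every $\alpha$-strong term contains a member of $\mathcal L$ that is an $\eta$-implicant. The list is *clean* if all its members are $\eta$-implicants.

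A positive example $x$ is $K$-*reliable* for a function $h$ if $h(x^Z)=f(x^Z)$ whenever $|Z|\le K$. We call $h$ a $(K,\beta)$-*oracle* if such examples have $P^+$-probability at least $1-\beta$.

Greedy covering from a clean list gives about $d\ln(1/\varepsilon)$ terms. We describe informally how the logarithm is removed.

Kucera *et al.* (1994, Fact 3.5) isolate a term by setting to zero one variable of each other term, which is the source of their exponent $d$. We isolate terms only at examples that satisfy at most $R\approx\ln(1/\varepsilon)$ terms, where fewer than $R$ zeros suffice. Every set selected in this way accounts for a new term of $f$. Almost all the remaining examples satisfy more than $R$ terms, so greedy covering advances on them $R$ times faster than usual. This gain cancels the logarithm.

Put
$$R=\lceil\ln(4/\varepsilon)\rceil,\qquad m_0=\lceil(4/\varepsilon)\ln(4d/\varepsilon)\rceil,\qquad\alpha_0=\varepsilon/(12d^2m_0).$$

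**ALGORITHM 3.2.** {Input: a list $\mathcal L$ and a function $h$.}

1. Let $g$ be the formula with no terms.
2. Repeat the following until $g$ has $d$ terms or $m_0$ consecutive examples have caused no addition. Draw a positive example $x$. If $g(x)=0$, search for $U\in\mathcal L$ and $Z$ with $|Z|<R$ such that
$$h(x^Z)=1\qquad\text{and}\qquad h(x^{Z\cup\{i\}})=0\ \text{ for all }i\in U.$$
If the search succeeds, add one such $U$ to $g$.
3. Let $r$ be the number of terms of $g$. Draw $\lceil Cnd/\varepsilon^3\rceil$ positive examples, where $C$ is a large constant. Then, $d-r$ times, add to $g$ a member of $\mathcal L$ satisfied by the largest number of these examples not yet covered by $g$.
4. Return $g$.

**LEMMA 3.3.** *Let $\alpha\le\alpha_0$ and $\eta\le1/2$. Given a clean $(\alpha,\eta)$-list and an $(R,2d\alpha)$-oracle, Algorithm 3.2 returns, with probability at least $1-\varepsilon$, an $(\varepsilon,2d\eta)$-approximation with at most $d$ terms.*

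*Proof.* The output consists of at most $d$ members of $\mathcal L$, so Fact 2.4(iii) bounds its false positives. It remains to bound $P^+(g=0)$.

Step 2 draws at most $dm_0$ examples. Except with probability $3d\alpha\cdot dm_0\le\varepsilon/4$, all of them are $R$-reliable and satisfy no $\alpha$-weak term. Assume this.

Call a term of $f$ *absorbed* if it contains a term of $g$. Suppose Step 2 adds $U$ on account of $x$ and $Z$, and choose $T\in\mathcal T(x^Z)$. Setting any $i\in U$ to zero falsifies $T$, so $U\subseteq T$. The term $T$ was not absorbed before, since $x$ satisfies $T$ and $g(x)$ was $0$. Hence at most $d-r$ terms are unabsorbed after Step 2. If $r=d$, then $f\subseteq g$ and we are done. Let $r<d$.

Call $x$ *thin* if $|\mathcal T(x)|\le R$. A thin uncovered example always causes an addition. Indeed, choose $T\in\mathcal T(x)$ and let $Z$ contain a variable of $T'\setminus T$ for each other $T'\in\mathcal T(x)$. Then $\mathcal T(x^Z)=\{T\}$. Since $T$ is strong, it contains a member of $\mathcal L$, and that member passes the test.

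While the thin uncovered points have $P^+$-probability above $\varepsilon/4$, a run of $m_0$ examples misses them with probability at most $\varepsilon/(4d)$. There are at most $d$ runs. So, except with probability $\varepsilon/4$, these points have probability at most $\varepsilon/4$ when Step 2 ends.

Let $Y$ be the set of positive points that are uncovered after Step 2 and are thin or satisfy a weak term. Then $P^+(Y)\le\varepsilon/4+d\alpha\le3\varepsilon/8$. Except with probability $\varepsilon/4$, the sample of Step 3 estimates within $\varepsilon/8$ the probability of $Y$ and of each of the at most $(2^n+1)^d$ monotone $d$-term formulae. In particular, the fraction $u_0$ of the sample lying in $Y$ is at most $\varepsilon/2$.

Let $u$ be the uncovered fraction of the sample at some moment of Step 3. An uncovered example outside $Y$ satisfies more than $R$ terms, all strong and all unabsorbed after Step 2. If $u>u_0$, one of these at most $d-r$ terms is therefore satisfied by uncovered examples making up a fraction at least $(u-u_0)R/(d-r)$ of the sample. So is a member of $\mathcal L$ contained in that term.

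Thus each addition multiplies $\max(u-u_0,0)$ by at most $e^{-R/(d-r)}$. After $d-r$ additions we have $u\le u_0+e^{-R}\le3\varepsilon/4$, and hence $P^+(g=0)\le\varepsilon$. ∎

To clean a list without knowing $P$, we first dispose of nearly constant variables. We want to arrange that
$$P^+(x_i=0)\ge\kappa\quad\text{for every }i.\tag{1}$$
By Fact 2.4(ii), this gives $q_i\ge\kappa$. Since $P^+(x_i=0)\le\sum_{T\not\ni i}P^+(T)$, it also implies that each variable is missing from some $(\kappa/d)$-strong term.

**LEMMA 3.4.** *At polynomial cost, and with an increase of $\varepsilon$ in the false negative error and in the failure probability, we may assume (1) with $\kappa=\varepsilon/(2n)$. If all $q_i\ge c$, we may instead take $\kappa=c\varepsilon/(3d)$.*

*Proof.* Start with $I=\varnothing$. Estimate $P^+(x_i=0\mid I)$ within $\kappa/2$ for every $i\notin I$. If some estimate is at most $3\kappa/2$, add that $i$ to $I$ and repeat. Each added variable had conditional probability at most $2\kappa$, and at the end all others have conditional probability at least $\kappa$.

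We claim that $P^+(I)\ge1-\varepsilon$ throughout. For the first value of $\kappa$ this follows from $(1-2\kappa)^n\ge1-\varepsilon$. For the second, let $T$ be an $(\varepsilon/d)$-strong term. If $I\subseteq T$ and $i\notin T$, then
$$P^+(x_i=0\mid I)\ge P^+(T)q_i\ge3\kappa,$$
so $i$ is not added. Hence $I$ stays inside every $(\varepsilon/d)$-strong term, which proves the claim. In particular, $P^+(\cdot\mid I)$ can be sampled by rejection.

On the remaining variables, $P^+(\cdot\mid I)$ is the distribution of positive examples of the formula $f'$ obtained by fixing $I$ to $1$. It satisfies (1). Adding $I$ to every term of an $(\varepsilon,\zeta)$-approximation of $f'$ gives a $(2\varepsilon,\zeta)$-approximation of $f$. ∎

**LEMMA 3.5.** *Assume (1) and $\alpha\le\kappa/d$. From an $(\alpha,\eta)$-list $\mathcal L$ one can extract, with high probability, a clean $(\alpha,6n\eta)$-list in time polynomial in $n$, $|\mathcal L|$, $1/\alpha$, $1/\eta$, and $1/\varepsilon$.*

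*Proof.* For $i\notin U$ put $z_i(U)=P^+(x_i=0\mid U)$. With influences taken under $P_U$,
$$q_i-z_i(U)=q_i\,\frac{P_U(f)-P_U(f(x^{\{i\}})=1)}{P_U(f)}=\frac{q_i(1-q_i)\mathrm{Inf}_i(f)}{P_U(f)}\ge0.$$
Also $P^+(\cdot\mid U)=P_U(\cdot\mid f)$ is at variation distance $P_U(f=0)$ from $P_U$. Together with Lemma 2.5(i), this yields
$$0\le q_i-z_i(U)\le P_U(f=0)\le\sum_{j\notin U}(q_j-z_j(U)).\tag{2}$$

Estimate every $P^+(U)$ within $\alpha/4$, and discard $U$ if the estimate is below $3\alpha/4$. The survivors have $P^+(U)\ge\alpha/2$ and include all members contained in $\alpha$-strong terms. For each survivor obtain estimates $\hat z_i(U)$ with error at most $\eta$. Let $\hat q_i$ be the largest $\hat z_i(U)$ over survivors $U\not\ni i$.

Some $\alpha$-strong term misses $i$, so some surviving $\eta$-implicant does too. By (2), $q_i-2\eta\le\hat q_i\le q_i+\eta$.

Keep a survivor $U$ if $\hat z_i(U)\ge\hat q_i-3\eta$ for all $i\notin U$. Every surviving $\eta$-implicant is kept. Every kept set has $q_i-z_i(U)\le6\eta$ for all $i\notin U$, so it is a $6n\eta$-implicant by (2). ∎

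**THEOREM 3.6.** *Fix $c>0$, let $0<\zeta\le1$, and suppose all $q_i\ge c$. From positive examples one can compute, with probability at least $1-\varepsilon$ and in time $n^{O(\log(d/\varepsilon))}\zeta^{-O(1)}$, a monotone DNF formula with at most $d$ terms that is an $(\varepsilon,\zeta)$-approximation of $f$.*

*Proof.* Assume (1) with $\kappa=c\varepsilon/(3d)$. Let $\alpha=\min(\alpha_0,\kappa/d)$, so that $1/\alpha=(d/\varepsilon)^{O(1)}$.

We generate candidates as De *et al.* (2015) do. Draw $t=\lceil c^{-1}\ln(2n)\rceil$ examples and record the set of variables equal to $1$ in all of them. A given $\alpha$-strong term is recorded with probability at least $\alpha^t(1-n(1-c)^t)\ge\alpha^t/2$. After
$$\ell=\lceil2\alpha^{-t}\ln(d/\varepsilon)\rceil=n^{O(\log(d/\varepsilon))}$$
repetitions we have, with high probability, every strong term, and hence an $(\alpha,0)$-list. Lemma 3.5 turns it into a clean $(\alpha,\eta)$-list $\mathcal L$ with
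$$\eta=\min\left(\frac{\zeta}{2d},\ \frac{\alpha c^R}{2\ell(n+1)^R}\right).$$

Let $h$ be the disjunction of the members of $\mathcal L$. If $x$ satisfies no weak term, then $f(x^Z)=1$ implies $h(x^Z)=1$, because $\mathcal T(x^Z)\subseteq\mathcal T(x)$. For each of the at most $(n+1)^R$ sets $Z$ with $|Z|\le R$, Fact 2.4 gives
$$P^+(x^Z\in h\setminus f)\le c^{-R}P(h\setminus f)/P(f)\le2\ell\eta c^{-R}.$$
So $h$ is an $(R,d\alpha+\alpha)$-oracle, and Lemma 3.3 applies. The time is polynomial in $\ell$, $n^R$, $1/\eta$, and $d/\varepsilon$. ∎

With labelled examples we can first discard the variables of small influence, as in Servedio (2004).

**COROLLARY 3.7.** *Fix $c>0$ and suppose $c\le q_i\le1-c$ for all $i$. From labelled examples one can compute, with probability at least $1-\varepsilon$ and in time $n^{O(1)}(d/\varepsilon)^{O(\log(d/\varepsilon))}$, a monotone DNF formula $g$ with at most $d$ terms and $P(f\ne g)\le\varepsilon$.*

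*Proof.* A target on at most $n_0$ variables can be properly learned with error $\varepsilon/2$ using time and sample size $M=n_0^{O(\log(d/\varepsilon))}$. To do so, estimate its probability within $\varepsilon/8$. If the estimate is at most $\varepsilon/4$, return the formula with no terms. Otherwise apply Theorem 3.6 to the positive examples.

Let $\tau=\varepsilon/(16nM)$. Estimate each $\mathrm{Inf}_i(f)=P(f\mid x_i=1)-P(f\mid x_i=0)$ within $\tau/2$, and let $J$ consist of the variables with estimate at least $\tau$. Every $i\in J$ lies in a term $T$ with $(1-c)^{|T|-1}\ge\tau/(2d)$. Therefore
$$|J|=O(d\log n+d\log(d/\varepsilon)\log n_0).$$
This is at most $n_0$ if we choose $n_0=\lceil C(d\varepsilon^{-1}\log n)^2\rceil$ with $C$ a large constant.

Resampling the variables outside $J$, one at a time, changes $f$ with probability at most $2n\tau$. So some fixing of these variables gives a monotone $d$-term formula $f'$ on $J$ with $P(f\ne f')\le2n\tau$. Except with probability $\varepsilon/8$, a sample of size $M$ has the same labels under $f$ and $f'$. We may thus run the learner above on the coordinates in $J$. The total time is polynomial in $nM/\varepsilon$, and the stated bound follows from $(\ln n)^k\le n\,k!$. ∎

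## 4. LEARNING $d$-TERM MONOTONE DNF FORMULAE UNDER ARBITRARY PRODUCT DISTRIBUTIONS

When the $q_i$ are small, a few examples of a term no longer reveal which variables lie outside it. We therefore reverse the order of Section 3 and build the oracle before the list.

Lemmas 4.1 and 4.2 find explicit product distributions that roughly resemble the distributions $P_T$. Under these, polynomials separate $f$ from its complement, which gives the oracle (Lemmas 4.3 and 4.4). The oracle then lets us examine the points just below a positive example and find an approximate implicant inside each strong term (Lemmas 4.5–4.7).

In this section we assume (1) with $\kappa=\varepsilon/(2n)$ and put $N=nd/\varepsilon$. *Quasi-polynomial* means at most $\exp((\log N)^{O(1)})$. Let $\mu_T$ be the mean vector of $P_T$. For $u,v\in[0,1]^n$ put
$$H(u,v)=\sum_i\left[(\sqrt{u_i}-\sqrt{v_i})^2+(\sqrt{1-u_i}-\sqrt{1-v_i})^2\right].$$
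We use the standard properties of this sum of squared Hellinger distances. The function $\sqrt H$ is a metric, $H$ is convex in $u$, and $H(u,v)\le2\|u-v\|_1$. Also $H(u,v)$ is at most the relative entropy $\mathrm{KL}(u\|v)$ of the product distributions with these means.

The first lemma uses moments of differences of two samples, an idea from clustering and list-decodable mean estimation (Liu and Li, 2022; Diakonikolas *et al.*, 2022). Property (b) in its proof is a form of the resilience of Steinhardt *et al.* (2018).

**LEMMA 4.1.** *Let $N^{-O(1)}\le\gamma\le1/2$. In quasi-polynomial time one can compute a list of vectors that, with high probability, contains for each $\gamma$-strong term $T$ a vector $u$ with $H(u,\mu_T)=O(\log N)$.*

*Proof.* Put $\gamma'=\gamma/(20d)$ and $\lambda=\gamma'/(2d)$. Choose an integer $t=O(\log N)$ with
$$4d^2e^{-t}\le\gamma\lambda/(10n),\tag{3}$$
and put $\tau=(3n^2)^{-t}$. For a set $S$ of $t$ variables let $\phi_S(a,b)=\prod_{i\in S}(a_i-b_i)$.

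Draw positive examples $a^1,\dots,a^m,b^1,\dots,b^m$, and write $\mathrm{avg}$ for the average over the $m^2$ pairs $(a^r,b^s)$. Give these pairs weights $w_{rs}\in[0,1]$, with row weights $W_r=m^{-1}\sum_sw_{rs}$. By linear programming, maximize $\sum_r\min(\lambda,W_r)$ subject to
$$|\mathrm{avg}(w\,\phi_S\phi_{S'})|\le\tau\quad\text{for all }S\ne S'.\tag{4}$$
For each row with $W_r>0$ output $u^r=\sum_sw_{rs}b^s/(mW_r)$.

For the analysis, call two terms $T,T'$ *far* if
$$\Delta(T,T'):=\sum_{i\in T\triangle T'}q_i=\|\mu_T-\mu_{T'}\|_1\ge100t.$$
A pair $(a,b)$ is *distant* if $a$ satisfies $T$ and $b$ satisfies $T'$ for some far $T,T'$. It is *exceptional* if, for some such $T,T'$, the points $a$ and $b$ differ in fewer than $\Delta(T,T')/2$ coordinates of $T\triangle T'$. Under $P_T\times P_{T'}$ this number of differences is a sum of independent bits with mean $\Delta(T,T')$. So a pair is exceptional with probability at most $d^2e^{-100t/8}\le d^23^{-t}$.

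*Properties of the sample.* For a suitable $m=N^{O(\log N)}$, the following hold with high probability.

(a) The average of each of the following functions is within $\tau$ of its expectation: $T(a)$, $T(b)$, $T(a)T(b)\phi_S\phi_{S'}$, $\phi_S^2$, and the indicator of the exceptional pairs. Here $T$ ranges over the terms of $f$. There are $O(dn^{2t})$ such functions and each average has variance at most $2/m$, so Chebyshev's inequality suffices.

(b) Let $T$ be a term and let $J\ne\varnothing$ be a set of indices such that $b^s$ satisfies $T$ for all $s\in J$. Then the mean $b^J$ of these examples obeys
$$|J|\,H(b^J,\mu_T)\le t|J|+2me^{-t}.$$

To see (b), fix $T$ and a set $J$ of size $j$. The probability that these examples all satisfy $T$ and have mean $u$ is at most $\exp(-j\,\mathrm{KL}(u\|\mu_T))$, by the Chernoff bound in each coordinate. There are at most $(m+1)^n$ possible means and $(em/j)^j$ sets of size $j$. By a union bound, with probability at least $1-\varepsilon$ we always have
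$$jH(b^J,\mu_T)\le j\ln(em/j)+(n+1)\ln(m+1)+\ln(d/\varepsilon).$$
The first summand is at most $tj+me^{-t}$, and the others total at most $me^{-t}$ for our $m$.

*Most rows are heavy.* Consider the weights $w^*_{rs}=d^{-1}\sum_TT(a^r)T(b^s)$. Exchanging $a_i$ and $b_i$ for one $i\in S\triangle S'$ preserves $P_T\times P_T$ and negates $\phi_S\phi_{S'}$. Hence $w^*$ satisfies (4), by (a).

Under $w^*$, each row whose example satisfies a $\gamma'$-strong term has weight at least $(\gamma'-\tau)/d\ge\lambda$. The other rows form a fraction at most $d(\gamma'+\tau)\le\gamma/10$. The optimum is thus at least $\lambda m(1-\gamma/10)$. In an optimal solution, at most a fraction $\gamma/5$ of the rows can therefore have $W_r<\lambda/2$.

*Distant pairs are light.* Fix far terms $T,T'$ and write $\Delta=\Delta(T,T')$. Let $G(a,b)$ be the elementary symmetric polynomial of degree $t$ in the quantities $a_i-b_i$ for $i\in T\setminus T'$ and $b_i-a_i$ for $i\in T'\setminus T$. It is a signed sum of the $\phi_S$ with $S\subseteq T\triangle T'$. Fact 2.4(ii) gives $E\phi_S^2\le2^t\prod_{i\in S}q_i$. By (a) and (4),
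$$\mathrm{avg}(wG^2)\le(2\Delta)^t/t!+n^{2t}\tau.$$

If $a$ satisfies $T$ and $b$ satisfies $T'$, all the quantities above are $0$ or $1$. Unless $(a,b)$ is exceptional, at least $\Delta/2$ of them equal $1$, and then $G\ge(\Delta/4)^t/t!\ge1$. These pairs therefore contribute at most
$$(32t/\Delta)^t+n^{2t}\tau\le2\cdot3^{-t}$$
to $\mathrm{avg}(w)$. Summing over $T,T'$ and adding the exceptional pairs, all distant pairs contribute at most $4d^23^{-t}$. By (3), the rows in which distant pairs contribute more than $\lambda/(2n)$ to $W_r$ form a fraction at most $\gamma/5$.

*A suitable row.* Let $T$ be $\gamma$-strong. Since $\gamma-\tau>2\gamma/5$, there is a row $r$ such that $a^r$ satisfies $T$, $W_r\ge\lambda/2$, and distant pairs contribute at most $W_r/n$ to $W_r$.

Assign each $b^s$ to one term that it satisfies. For $0\le y<1$ let $J(T',y)$ consist of the indices $s$ assigned to $T'$ with $w_{rs}>y$. Then
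$$u^r=\sum_{T'}\int_0^1\frac{|J(T',y)|}{mW_r}\,b^{J(T',y)}\,dy$$
is a convex combination, so $H(u^r,\mu_T)$ is at most the same combination of the values $H(b^J,\mu_T)$. The terms far from $T$ contribute at most $2$, because $H\le2n$. For the other terms, $H(b^J,\mu_T)\le2H(b^J,\mu_{T'})+400t$. Now (b) and (3) give
$$H(u^r,\mu_T)\le2+402t+4de^{-t}/W_r\le402t+3.\qquad∎$$

Let $D$ be the power of two with $2n\le D<4n$. A product distribution is *dyadic* if its means are multiples of $1/D$ in $[1/D,1-1/D]$.

**LEMMA 4.2.** *Let $\gamma$ be as in Lemma 4.1. In quasi-polynomial time one can compute a list of dyadic distributions that, with high probability, contains for each $\gamma$-strong term $T$ a distribution $Q$ with*
$$P_T\{x:P_T(x)>e^{\Lambda}Q(x)\}\le\gamma,$$
*where $\Lambda=O(\log^2N)$.*

*Proof.* Round each vector of Lemma 4.1 to the mean $v$ of a dyadic distribution $Q$, moving each coordinate by at most $1/D$. For the vector belonging to $T$ we still have $H(v,\mu_T)=O(\log N)$.

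Put $\theta=1/\ln D<1$. For $0\le r\le D$,
$$r^{1+\theta}\le1+(1+\theta)(r-1)+11(\sqrt r-1)^2.$$
For $r\le4$ this follows from $r^\theta\le1+\theta(r-1)$ and $(r-1)^2\le9(\sqrt r-1)^2$. For $r\ge4$ it follows from $r^{1+\theta}\le er$ and $(\sqrt r-1)^2\ge r/4$.

Apply the inequality to the likelihood ratio of $P_T$ to $Q$ in one coordinate, and average under $Q$. The linear part vanishes. Multiplying over the coordinates gives
$$E_{P_T}\big[(P_T(x)/Q(x))^\theta\big]\le e^{11H(v,\mu_T)}.$$
Markov's inequality completes the proof. ∎

The next lemma, and its use with a list of reference distributions, follow the iterated constrained regression of Lee *et al.* (2026). We prove the version needed here.

**LEMMA 4.3.** *Let $Q$ be dyadic and let $1/\xi\ge2$ be quasi-polynomial. In quasi-polynomial time one can compute a circuit $h_Q$ such that, with probability at least $1-\xi$,*
$$P^+(h_Q=0)\le\xi\qquad\text{and}\qquad Q(h_Q\setminus f)\le\xi.$$

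*Proof.* Generate each coordinate of $Q$ from its own block of $\log_2D$ uniform bits. As a function of these bits, $f$ has a circuit of depth $4$ and size $(nd)^{O(1)}$. Take the polynomial of Lemma 2.5(iii) with error $\xi^2/8$, and let $p^*(x)$ be its conditional expectation given $x$. The blocks remain independent given $x$, so the degree does not increase. Thus $p^*$ has degree at most some $k=(\log N)^{O(1)}$, and it satisfies $p^*\ge f$ and $E_Q(p^*-f)\le\xi^2/8$.

Draw samples $A$ from $P^+$ and $B$ from $Q$, each of size $m$, and set $B'=B$. Among polynomials $p$ of degree at most $k$ with $p\ge1$ on $A$ and $p\ge0$ on $B$, minimize $\sum_{y\in B'}p(y)$. If the minimum is at least $|B'|-\xi m/4$, stop. Otherwise record $p$, delete from $B'$ the points with $p(y)<1$, and repeat.

Each deletion removes more than $\xi m/4$ points, so at most $4/\xi$ polynomials are recorded. Let $h_Q$ accept the points at which all of them are at least $1$. It accepts all of $A$, and within $B$ it accepts exactly the final $B'$.

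By Markov's inequality, $\sum_{y\in B}(p^*(y)-f(y))\le\xi m/4$ with probability at least $1-\xi/2$. Since $p^*$ is feasible, at termination we then have
$$|B'|-\xi m/4\le\sum_{y\in B'}p^*(y)\le|B'\cap f|+\xi m/4.$$
Hence $|B'\setminus f|\le\xi m/2$.

The set $h_Q$ is an intersection of at most $4/\xi$ halfspaces in dimension at most $(n+1)^k$. Such sets, and their differences with the fixed set $f$, form classes of quasi-polynomial VC dimension. A quasi-polynomial $m$ therefore makes all their frequencies in $A$ and $B$ accurate within $\xi/2$, with probability at least $1-\xi/2$. ∎

**LEMMA 4.4.** *For $K\le(\log N)^{O(1)}$ and $N^{-O(1)}\le\beta\le1$, a $(K,\beta)$-oracle can be computed with high probability in quasi-polynomial time.*

*Proof.* Apply Lemma 4.2 with $\gamma=\beta/(4d)$, obtaining $\ell$ distributions. Choose $\xi$, with $1/\xi$ quasi-polynomial, so that
$$\ell\xi\le\varepsilon,\qquad(n+1)^K\kappa^{-K}\ell\xi\le\beta/2,\qquad e^\Lambda(n+1)^KD^K\xi\le\gamma.$$
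Let $h$ be the conjunction of the $\ell$ circuits $h_Q$ of Lemma 4.3. With high probability all of them meet their guarantees.

For $|Z|\le K$, Fact 2.4(i) gives $P^+(x^Z\in f\setminus h)\le\kappa^{-K}\ell\xi$. Summed over $Z$, this is at most $\beta/2$.

Let $F$ be the event that $x^Z\in h\setminus f$ for some $|Z|\le K$. Fact 2.4(i), applied to a listed $Q$, gives $Q(F)\le(n+1)^KD^K\xi$. By Lemma 4.2, $P_T(F)\le2\gamma$ for each $\gamma$-strong term $T$. Each weak term has $P^+$-probability below $\gamma$. Hence $P^+(F)\le2d\gamma=\beta/2$. ∎

We turn to the list. A point $x$ is $k$-*robust for $g$ outside $U$* if $g(x^S)=1$ for every set $S$ disjoint from $U$ with $|S|\le k$. We omit $U$ when it is empty.

The next two lemmas show that robustness at one typical point makes $U$ an approximate implicant. This is in the spirit of replacing an approximate sunflower by its core (Rossman, 2014). The passage to the uniform distribution through two independent points is a device also used by Blais *et al.* (2010).

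**LEMMA 4.5.** *For every product distribution, every monotone $d$-term DNF formula $g$, and every integer $w\ge1$,*
$$P(x\text{ is }8w^3\text{-robust for }g)\cdot P(g=0)\le(d+1)2^{-w}.$$

*Proof.* Draw $x,y$ independently. We bound the probability that $x$ is robust and $g(y)=0$. Condition on the set $Y$ where they differ and on their common values outside $Y$. Each of $x_Y$ and $y_Y$ is then uniform on $\{0,1\}^Y$. Let $g'$ be the restriction of $g$ to this cube. If $g'$ is constant the event is impossible, so suppose it is not. Its terms are then nonempty.

Let $A$ be the set of points of the cube that satisfy $8w^2$ pairwise disjoint terms of $g'$, each of size at most $w$. Let $B=\{g'=0\}$.

Except with probability $d2^{-w}$, the point $x_Y$ satisfies no term larger than $w$. In that case robustness forces $x_Y\in A$. For otherwise a maximal disjoint family of satisfied terms would cover at most $8w^3$ variables, and setting these to zero would falsify $g$.

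For $a\in A$, let $v$ be the normalized indicator of the union of $8w^2$ such disjoint terms. Every $b\in B$ differs from $a$ inside each of these terms. So Lemma 2.5(ii) applies with $s=8w^2/\sqrt{8w^3}=\sqrt{8w}$, and one of $A,B$ has measure at most $e^{-w}$. The conditional probability of the event is thus at most $d2^{-w}+e^{-w}$. ∎

**LEMMA 4.6.** *For $0<\alpha,\eta\le1/2$ there is an explicit $k=(\log(nd/(\alpha\eta)))^{O(1)}$ with the following property. Let $T$ be $\alpha$-strong. With $P_T$-probability at least $1/2$ over $x$, every $U\subseteq T$ outside which $x$ is $k$-robust for $f$ is an $\eta$-implicant.*

*Proof.* Put $L=\ln(4/\alpha)$ and $j=\lceil2(L+1)+\ln(2/\eta)\rceil$. Let $w$ be the least integer with $2^w\ge4(d+1)(n+1)^j/\eta$, and put $k=j+8w^3$.

For $Z\subseteq T$, let $f_Z$ be the formula on the variables outside $T$ obtained by fixing $Z$ to $0$ and $T\setminus Z$ to $1$. Call $Z$ *harmful* if $|Z|\le j$ and $P(f_Z=0)>\eta/2$. By Lemma 4.5 and a union bound, with probability at least $1/2$ the part of $x$ outside $T$ is $8w^3$-robust for no $f_Z$ with $Z$ harmful. Fix such an $x$, and suppose that it is $k$-robust for $f$ outside $U\subseteq T$. Then no subset of $T\setminus U$ is harmful.

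Suppose first that $\sum_{i\in T\setminus U}q_i\le L+1$. Under $P_U$, let $Z$ be the set of zeros in $T$. Then
$$P_U(|Z|>j)\le e^{-j}Ee^{|Z|}\le e^{(e-1)(L+1)-j}\le\eta/2.$$
Given any value of $Z$ with $|Z|\le j$, the probability of $f=0$ is at most $\eta/2$. So $U$ is an $\eta$-implicant.

If the sum exceeds $L+1$, choose $U\subseteq U'\subseteq T$ with $L\le\sum_{i\in T\setminus U'}q_i\le L+1$. By the first case $U'$ is an $\eta$-implicant. Fact 2.4(iii) then gives $P(T)\le e^{-L}P(U')\le\alpha P(f)/2$, contrary to the strength of $T$. So this case does not occur. ∎

It remains to find such sets $U$ without knowing $T$. For this we use a rank modelled on the mistake trees of Littlestone (1988) and the rank of Ehrenfeucht and Haussler (1989). Alman *et al.* (2025) solve a related problem, that of listing one term satisfied by a given point, using unrestricted membership queries.

**LEMMA 4.7.** *Let $k\ge1$, $s_0=\lceil k\ln d\rceil$, and $K=s_0+k$. Given a positive example $x$ and the values $f(x^Z)$ for $|Z|\le K$, one can compute in time $n^{O(K)}$ a family of sets with the following property. Every $T\in\mathcal T(x)$ contains a member outside which $x$ is $k$-robust for $f$.*

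*Proof.* Let $A_0(Z)$ mean that $f(x^Z)=1$. Let $A_{s+1}(Z)$ mean that $A_0(Z)$ holds and that there is a set $S$ with $|S|\le k$ such that
$$f(x^{Z\cup S})=0\qquad\text{and}\qquad A_s(Z\cup\{i\})\text{ holds for every }i\in S.$$
By induction, $A_{s+1}(Z)$ implies $A_s(Z)$.

A set $S$ as above meets every term in $\mathcal T(x^Z)$, so some $i\in S$ lies in at least a fraction $1/k$ of them. It follows by induction that $A_s(Z)$ implies $|\mathcal T(x^Z)|\ge e^{s/k}$. Thus, when $f(x^Z)=1$, there is a largest $s$ with $A_s(Z)$, and it is at most $s_0$. Call it the *rank* of $Z$.

The given values determine $A_s(Z)$ for $|Z|+s\le s_0+1$, by dynamic programming. For every pair with $|Z|+s\le s_0$, output
$$U(Z,s)=\{i:A_s(Z\cup\{i\})\text{ fails}\}.$$

Fix $T\in\mathcal T(x)$. Every $Z$ disjoint from $T$ has a rank. Consider those with $|Z|+\mathrm{rank}(Z)\le s_0$, which include $\varnothing$, and choose one of least rank $s$. For $i\notin T$, the set $Z\cup\{i\}$ has rank at least $s$, since otherwise it would be a better choice. Hence $U(Z,s)\subseteq T$.

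Now let $S$ be disjoint from $U(Z,s)$, with $|S|\le k$. If $f(x^{Z\cup S})=0$, then $S$ witnesses $A_{s+1}(Z)$, which is impossible. Therefore $f(x^S)\ge f(x^{Z\cup S})=1$. ∎

The main theorem follows by combining these lemmas with Algorithm 3.2.

**THEOREM 4.8.** *There is an algorithm with the following property. Let $P$ be any product distribution on $\{0,1\}^n$ and $f$ any monotone DNF formula with at most $d$ terms and $P(f)>0$. Given $n$, $d$, $\varepsilon$, and positive examples only, the algorithm runs in time $\exp((\log(nd/\varepsilon))^{O(1)})$. With probability at least $1-\varepsilon$ it returns a monotone DNF formula $g$ with at most $d$ terms such that*
$$P(f\ne g)\le\varepsilon P(f).$$

*Proof.* By Lemma 3.4 assume (1) with $\kappa=\varepsilon/(2n)$. Put $\alpha=\min(\alpha_0,\kappa/d)$ and $\eta=\varepsilon/(12nd)$. Both are at least $N^{-O(1)}$. Take $k$ from Lemma 4.6, and let
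$$K=\max(R,\lceil k\ln d\rceil+k)=(\log N)^{O(1)}.$$
By Lemma 4.4 compute a $(K,\alpha/4)$-oracle $h$.

Draw $\lceil(4/\alpha)\ln(d/\varepsilon)\rceil$ positive examples. For each, run the procedure of Lemma 4.7 with $h$ in place of $f$, and collect all the sets produced.

Let $T$ be $\alpha$-strong. With probability at least $\alpha/2-\alpha/4$, an example satisfies $T$, has the property in Lemma 4.6, and is $K$-reliable. Such an example produces an $\eta$-implicant contained in $T$. So with high probability the collection is an $(\alpha,\eta)$-list.

Lemma 3.5 extracts a clean $(\alpha,\varepsilon/(2d))$-list. Run Algorithm 3.2 on this list and $h$. By Lemma 3.3 the result is, with high probability, an $(\varepsilon,\varepsilon)$-approximation with at most $d$ terms. Every step takes quasi-polynomial time, and dividing $\varepsilon$ by a constant gives the statement. ∎
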